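# Subset Queries for Ordered Term Trees Are EXPTIME-Complete at a Constant Size Difference over Finite Alphabets with at Least Two Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A restricted subset query asks whether the language of a term tree $s$ is contained in that of a target $t$. The learning algorithm of Matsumoto et al. (2003) asks such queries only when $s$ and $t$ have the same size. We study how much larger $s$ may be before the query becomes intractable, assuming at least two edge labels. Queries of the target's size can be answered in polynomial time. In contrast, over every finite alphabet, the problem is EXPTIME-complete for each sufficiently large fixed value of $|s|-|t|$, and the smallest counterexample can have doubly exponential size. This holds even when $s$ has a single variable and every variable has one child port. The proof constructs a pattern of constant size which forces a counterexample to keep reproducing the parts of that pattern.

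## 1 Introduction

HTML and XML documents are commonly modelled as rooted trees with ordered children and labelled edges. A *term tree* describes a structure shared by such documents. Its variables may occur inside the tree as well as at the leaves, and each can be replaced by an arbitrary tree. The trees obtained in this way from a term tree $t$ form its language $L(t)$.

Matsumoto, Suzuki, Shoudai, Uchida and Miyahara [8] learn the class $\mathcal{OTT}_\Lambda$ of regular ordered term trees over a label set $\Lambda$. Their learner uses one positive example, membership queries and restricted subset queries. A teacher who knows the target $t$ can answer membership queries in polynomial time. For a restricted subset query $s$, the teacher must decide whether $L(s)\subseteq L(t)$.

The learner of [8] first contracts the example to the size of the target, so all its subset queries satisfy $|s|=|t|$. We call $|s|-|t|$ the *excess* of a query. Can the teacher answer efficiently as long as the excess is bounded?

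For finite $\Lambda$ with $|\Lambda|\ge2$, we show that the answer is no. There is a constant $d_\Lambda$ such that the problem is EXPTIME-complete for every fixed excess $d\ge d_\Lambda$. The query needs only one variable, all variables have one child port, and both term trees lie in the subclass $z\mathcal{OTT}_\Lambda$ of [8]. On the other hand, polynomial time suffices for excess $0$. It also suffices for excess at most $|\Lambda|-2$ if each variable of the query has one child port. Hence $d_\Lambda$ must depend on the alphabet.

Among related works, Angluin [1] characterized inclusion for string patterns of equal length, and Suzuki et al. [10, 11] gave polynomial time algorithms for matching term trees and finding minimal languages. Our equal-size statement belongs to this line of work and is included for contrast. Miklau and Suciu [9] proved containment coNP-complete for XPath tree patterns. EXPTIME-hardness is known when the input supplies a set of forbidden terms [5] or when the trees must obey a schema [3, 6].

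We use two ideas from these papers. One is to express a disjunction by shifting a pattern among spare copies of its alternatives [9]. The other is to compare distant vertices through a path of wildcards [3, 6]. Here no schema is available, and bounded excess leaves room for only boundedly many spare vertices. Our new step is to make the substituted tree supply all further copies itself. This self-reference is similar in spirit to the fixed-point tile sets of [7]. We know of no published hardness result for tree pattern inclusion at bounded excess.

Sections 2 and 3 describe term trees and the query model. Section 4 treats small excess, and Section 5 proves the hardness result.

## 2 Preliminaries

Let $\Lambda$ be a fixed finite set of edge labels containing two distinct labels $a$ and $b$. We write the term trees of [8] as expressions.

**Definition 1** *Term trees* are built from the one-vertex tree $\varepsilon$ by three operations.

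- $PQ$ identifies the roots of $P$ and $Q$, with the children from $P$ first.
- $c(P)$, for $c\in\Lambda$, joins a new root to the root of $P$ by a *constant edge* labelled $c$.
- $\langle P_1,\dots,P_k\rangle$, for $k\ge1$, joins a new root, the *parent port*, to the roots of $P_1,\dots,P_k$, the *child ports*, by one *variable*.

A *tree* is a term tree without variables. The size $|P|$ is the number of vertices.

A variable is replaced by a tree by identifying the parent port with its root and the child ports with distinct non-root leaves, taken from left to right. The language $L(P)$ consists of the trees obtained by replacing all variables independently. Thus $L(PQ)=L(P)L(Q)$ and $L(c(P))=c(L(P))$. A tree lies in $L(\langle P_1,\dots,P_k\rangle)$ if and only if it has $k$ pairwise incomparable non-root vertices whose subtrees, from left to right, lie in $L(P_1),\dots,L(P_k)$.

A tree *matches* $P$ if it lies in $L(P)$, and a vertex matches $P$ if its subtree does. We abbreviate $c(\varepsilon)$ to $c$ and put $\square=\langle\varepsilon\rangle$. Every tree except $\varepsilon$ matches $\square$. Powers denote repeated concatenation.

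If $T\in L(t)$, a substitution producing $T$ gives an *embedding* of the vertices of $t$ in $T$, which preserves preorder. To *delete* a non-root vertex is to put its children in its place. Deleting all vertices outside the image of an embedding leaves the underlying ordered tree of $t$.

A term tree belongs to $\mathcal{OTT}^1_\Lambda$ if each variable has one child port. It belongs to $z\mathcal{OTT}_\Lambda$ if no child port is also a parent port.

## 3 Learning model

In Angluin's model [2], a learner obtains information about a target $t$ from oracles. The membership oracle tells whether a given tree matches $t$. The restricted subset oracle tells whether $L(s)\subseteq L(t)$ for a given term tree $s$. We study the cost of computing this answer from $s$ and $t$.

A *counterexample* is a tree in $L(s)\setminus L(t)$. The smallest trees in $L(P)$ have size $|P|$, so a query of negative excess always has a counterexample. The following bounds come from a standard subset construction.

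**Proposition 1** *Membership is decidable in polynomial time. For $n=|s|+|t|$, inclusion is decidable in time $2^{O(n^2)}$, and if it fails there is a counterexample of size at most $2^{2^{O(n^2)}}$. For $s,t\in\mathcal{OTT}^1_\Lambda$, both bounds hold with $n$ in place of $n^2$.*

*Proof.* Let every tree, including $\varepsilon$, match $\langle\,\rangle$. The expression at a vertex is a sequence of items $c(P)$ and $\langle P_1,\dots,P_k\rangle$. Let $\mathcal S$ contain all suffixes of these sequences in $s$ and $t$. For each suffix $\langle P_1,\dots,P_k\rangle R$ and each possibly empty interval $P_i,\dots,P_j$, add $\langle P_i,\dots,P_j\rangle R$ and $\langle P_i,\dots,P_j\rangle$. Then $|\mathcal S|=O(n^2)$, and $|\mathcal S|=O(n)$ in the one-port case.

Every tree other than $\varepsilon$ is uniquely of the form $c(F)F'$. It matches $c'(P)R$ if and only if $c=c'$, $F\in L(P)$ and $F'\in L(R)$. It matches $\langle P_i,\dots,P_j\rangle R$ if and only if one of the following holds.

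- The interval is empty and $c(F)F'\in L(R)$.
- The interval is nonempty, $F\in L(P_i)$, and $F'\in L(\langle P_{i+1},\dots,P_j\rangle R)$.
- For some $i-1\le l\le j$, we have $F\in L(\langle P_i,\dots,P_l\rangle)$ and $F'\in L(\langle P_{l+1},\dots,P_j\rangle R)$.

Hence the subset of $\mathcal S$ matched by $c(F)F'$ is computable in polynomial time from $c$ and the subsets matched by $F$ and $F'$. This decides membership. Starting from $\varepsilon$, we generate all realizable subsets in at most $2^{|\mathcal S|}$ rounds and look for one containing $s$ but not $t$. Each round at most doubles the size of the witnessing trees. ∎

## 4 Answering queries of small excess

**Theorem 1** *For $|\Lambda|\ge2$, whether $L(s)\subseteq L(t)$ is decidable in polynomial time in each of the following cases.*

1. *$|s|=|t|$.*
2. *$s\in\mathcal{OTT}^1_\Lambda$ and $|s|-|t|\le|\Lambda|-2$.*

*Proof.* (1) We first normalize $t$. Whenever a child port $u$ has exactly two children, and they are child ports of different variables, merge those variables. This preserves the language, because the image of $u$ can be moved down to the lowest common ancestor of the images of its children.

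We claim that inclusion now holds if and only if

- (i) $s$ and $t$ have the same underlying ordered tree,
- (ii) each constant edge of $t$ is a constant edge of $s$ with the same label, and
- (iii) the child ports of each variable of $s$ belong to one variable of $t$.

These conditions make $s$ a substitution instance of $t$, so they suffice. Conversely, assume inclusion. Replacing the variables of $s$ by stars with arbitrary labels gives trees of size $|t|$, on which every embedding is bijective. This proves (i) and (ii).

Suppose that (iii) fails for adjacent children $v_1,v_2$ of a vertex $u$. In one of these trees, insert a vertex $w$ below $u$ with children $v_1,v_2$. If $u$ is entered by a constant edge in $t$, give the edge entering $w$ a different label. The resulting tree $T$ lies in $L(s)$, so $t$ has an embedding in $T$ which omits exactly one vertex $w'$. We have $w'\ne w$, since otherwise $v_1,v_2$ would belong to one variable of $t$.

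Deleting $w$ and deleting $w'$ give the same unlabelled ordered tree. If $w'$ were below $w$, the two results would differ in the number of children of $u$. Suppose that $w$ and $w'$ are incomparable, by symmetry with $w$ on the left. Consider the child of their lowest common ancestor in the direction of $w$. The subtree in this position shrinks when $w$ is deleted, but not when $w'$ is deleted, a contradiction.

Thus $w'$ is above $w$. In the position of $w'$, deleting $w$ leaves a subtree with one vertex fewer, whereas deleting $w'$ leaves the subtree of its first child. So $w'$ has only one child, and deleting that child has the same effect on the shape. Repeating the argument shows that all vertices from $w'$ down to $u$ have one child in $T$.

It follows that $u$ is not the root, has exactly two children in $t$, and is mapped to $w$. By our choice of label, $u$ is a child port. This contradicts the normalization.

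(2) Let $d=|s|-|t|\ge0$, and number the vertices of each term tree in preorder. Replace the variable of $s$ with child port $i$ by a single edge. Choose its label to differ from those of the constant edges entering vertices $i-d,\dots,i$ of $t$, which is possible as $d+1<|\Lambda|$. Doing this for all variables gives a tree $T\in L(s)$.

If $T\notin L(t)$, inclusion fails. Otherwise fix an embedding. Only a vertex among $i-d,\dots,i$ can be mapped to vertex $i$ of $T$. Hence every new edge lies in a tree substituted for a variable of $t$. Any member of $L(s)$ arises from $T$ by replacing the new edges by trees. This changes only the substituted trees, and their child ports remain leaves in the same order. So inclusion holds. ∎

## 5 Hardness of queries of constant excess

The target will forbid a single pattern, consisting of a marked vertex, a long path of wildcards, and a fixed disjunction $U$ of tests. To apply one test of $U$, the others must be matched in spare subtrees beside the path. The query contains only a constant number of these spare subtrees. The tests force a counterexample to provide new ones, so that $U$ can be applied further down.

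### Queue machines and runs

A *queue machine* has an alphabet $\{1,\dots,g\}$, finitely many states, and moves $(p,\gamma,\gamma',\pi)$, where $\pi$ is a list of at most two states. This move takes the configuration $(p,\gamma x)$ to the configurations $(p',x\gamma')$ for all $p'$ in $\pi$. An *accepting computation* is a finite tree of configurations with a move applied at every node, so its leaves use moves with an empty list. It starts from the initial state with the input in the queue. We require the initial state to have exactly one move.

**Lemma 1** *Some queue machine accepts an EXPTIME-hard language. Some queue machine accepts arbitrarily long inputs $x$ on which every accepting computation has $2^{2^{\Omega(|x|)}}$ nodes.*

*Proof.* Consider an alternating Turing machine which stays between the end markers of its input. We may assume that branching steps are binary and change only the state. Write a configuration as a cyclic word, with the state attached to the scanned symbol. Each step then rewrites at most two adjacent symbols.

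A queue machine holds one symbol of this word in its state and the rest in its queue. It rotates the word, and performs a step when the symbols concerned are the held symbol and the front symbol. It performs a branching step when the scanned symbol is at the front, so both successors append the same symbol. Initially it holds the right end marker and rotates past the left one.

Alternating polynomial space equals EXPTIME [4], so padding gives such a Turing machine with an EXPTIME-hard language. For the second claim, use one which counts in binary until overflow and branches universally after each increment. ∎

Fix a queue machine. A *type* is a pair $(M,j)$, where $M=(p,\gamma,\gamma',\pi)$ is a move and $1\le j\le g$. Its *mark* $\mu(M,j)$ is $a$ if $j=\gamma'$ and $b$ otherwise. It is *sensitive* if $j\ne\gamma$.

For $j<g$, the only *legal list* of $(M,j)$ consists of $(M,j+1)$. The legal lists of $(M,g)$ are obtained by choosing, for each entry $p'$ of $\pi$, a type $(M',1)$ such that $M'$ is a move from $p'$. Let $\theta_*=(M_*,1)$, where $M_*$ is the initial move.

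A *run* is a finite tree of types with root $\theta_*$ in which the children of each node form a legal list. Given an input $x$, encode each symbol $\gamma$ as $b^{\gamma-1}ab^{g-\gamma}$. This gives a word $w_0\cdots w_{N-1}$ with $N=g|x|$. Put a path with these marks above the run. The run is *correct for $x$* if no sensitive node has its $N$-th ancestor marked $a$.

The $N$-th ancestors of the $g$ nodes of a move spell the code of the front symbol of the queue. Correctness says that the move reads this symbol. Thus correct runs are exactly the accepting computations, with each step stretched to $g$ nodes. Note also that any $2g$ consecutive marks on a downward path include an $a$.

### Templates and names

Let $q\ge1$ bound the number of legal lists of a type. Let $h$ be a large integer, to be fixed below, and put $r=h^2$. Constants hidden in $O(\cdot)$ depend only on $\Lambda$ and the machine.

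The *head* of a tree $c_1(F_1)\cdots c_k(F_k)$ with $1\le k\le30$ records the labels $c_j$ and which $F_j$ equal $\varepsilon$. The other $F_j$ are its *arguments*. Trees whose root has more than 30 children share one further head, which has no arguments.

**Definition 2** A *template* is $\square$, or $\square^{31}$, or $c_1(P_1)\cdots c_k(P_k)$, where $1\le k\le30$ and each $P_j$ is $\varepsilon$ or a template. Templates other than $\square$ have heads and arguments as trees do. The *depth* of a template is its largest number of nested heads. A *defect* is a template of depth at most $h+5$ with at most $q(h+5)$ heads.

A tree other than $\varepsilon$ matches a template other than $\square$ if and only if the heads agree and the arguments match. Each defect has $O(h)$ vertices, so the set $\mathcal D$ of defects has size $2^{O(h)}$. It contains $\square$.

**Lemma 2** *Suppose that $F\ne\varepsilon$ matches none of at most $q$ templates of depth at most $h+5$. Then $F$ matches a defect whose language is disjoint from all of theirs.*

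*Proof.* For each template, follow a path of arguments to a position where its head differs from that of $F$. Keep the heads of $F$ on these paths, including their ends, and replace all remaining arguments by $\square$. ∎

For a template $P$, let $P^\circ\in L(P)$ be obtained by replacing every $\square$ by $b$. We write
$$[P_1,\dots,P_k]=a(P_1)\cdots a(P_k).$$
Put $\omega_0=a$, $\omega_{j+1}=[\omega_j,\omega_j]$ and $\omega=\omega_h$. A *name* is obtained from $\omega$ by replacing exactly half of its $2^h$ copies of $\omega_0$ by $\square$. There are at least $2^{2^{h-1}}$ names, and any names $\iota,\iota'$ satisfy
$$\omega\in L(\iota),\qquad\qquad \iota^\circ\in L(\iota')\iff\iota=\iota'. \tag{1}$$

A *cell* has the form $[M,I_1,I_2,B]$, with mark $M$, name fields $I_1,I_2$ and body $B$. We put
$$C_1(I,J,B)=[\square,I,J,B],\qquad C_2(I,J,B)=[\square,J,I,B],\qquad \mathrm{In}(B)=[\square,\square,\square,B].$$
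A *group* has the form $b[P,Q,P']b$, with *middle* $Q$ and *sides* $P,P'$. Its root has five children. Let $G(P,Q)=b[P,Q,P]b$ and $G(P)=G(P,P)$. Finally, let
$$\mathrm{Step}(P)=\mathrm{In}(\square[\square,P,\square]\square),\qquad \mathrm{Or}(P,Q)=\mathrm{In}(\square[P,Q]\square).$$

All cells below have four components different from $\varepsilon$. Suppose that the body of such a cell is a concatenation of groups. The cell matches $\mathrm{Step}(P)$ if and only if some middle matches $P$. It matches $\mathrm{Or}(P,Q)$ if and only if two adjacent members of one group match $P$ and $Q$, in this order. One of these members is necessarily the middle.

### Stores

A *plan* is a defect or a list of one to four plans. Let $m=\lceil\log_2(2|\mathcal D|)\rceil$, and let $Z$ consist of the following plans.

- For each $\delta\in\mathcal D$, the plans $\delta$, $\delta'=(\delta,\delta,\delta,\delta)$ and $\delta''=(\delta')$.
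- The nested pairs forming a complete binary tree of height $m$ whose leaves run through all $\delta$ and $\delta''$, with repetitions allowed. Its root is denoted by $v_0=(y,y')$.
- The plans $v_{j+1}=(y,y',v_j)$ for $0\le j<r$.

We have $|Z|=2^{O(h)}$. For large $h$, we can therefore give distinct names $\iota_z$ and $\iota_\theta$ to all plans $z\in Z$ and all types $\theta$. We also take $h$ so large that every defect has fewer than $2^h$ vertices.

For $i\in\{1,2\}$, define the *stub* and the *store* of a plan $z$ by
$$\mathrm{stub}_i(z)=C_i(\iota_z,\omega,\square),\qquad S_i(z)=C_i(\iota_z,\omega,\mathrm{full}_i(z)).$$
For a defect, put $\mathrm{body}_i(\delta)=\mathrm{full}_i(\delta)=\delta$. For a list $z=(z_1,\dots,z_k)$, put
$$\mathrm{body}_i(z)=G(\mathrm{stub}_i(z_1))\cdots G(\mathrm{stub}_i(z_k)),\qquad \mathrm{full}_i(z)=G(S_i(z_1))\cdots G(S_i(z_k)).$$
The spare subtrees are described, in outline and in full, by
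$$V=\mathrm{In}(\mathrm{body}_1(v_r)\,\mathrm{body}_2(v_r)),\qquad V^*=\mathrm{In}(\mathrm{full}_1(v_r)\,\mathrm{full}_2(v_r)).$$
Each half of these two bodies has 15 children, and $L(V^*)\subseteq L(V)$. Let $W=(V^*)^\circ$.

An *$i$-rule* is a template $C_i(\iota_z,\square,\delta)$, where $z\in Z$, $\delta\in\mathcal D$, and $L(\delta)$ is disjoint from $L(\mathrm{body}_i(z))$. Put
$$\mathcal H_1=\{\mathrm{In}(\langle\rho\rangle\,\square^{15})\mid \rho\text{ is a 1-rule}\},\qquad \mathcal H_2=\{\mathrm{In}(\square^{15}\langle\rho\rangle)\mid \rho\text{ is a 2-rule}\}.$$
A tree in $L(V)$ matches a member of $\mathcal H_i$ if and only if some non-root vertex of the $i$-th half of its body matches an $i$-rule.

**Lemma 3** *A tree in $L(V)$ which matches no member of $\mathcal H_1\cup\mathcal H_2$ lies in $L(V^*)$. The tree $W$ matches no member of $\mathcal H_1\cup\mathcal H_2$.*

*Proof.* Suppose that $F$ matches $\mathrm{stub}_i(z)$ and that no vertex of $F$ matches an $i$-rule. The template $\mathrm{body}_i(z)$ has depth at most $h+5$, so by Lemma 2 the body of $F$ matches it. Induction on $z$ gives $F\in L(S_i(z))$. Applying this to all stubs of $V$ proves the first claim.

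A vertex matching a rule has four children. In $S_i(z)^\circ$, such a vertex either lies in a copy of some $\delta^\circ$ or is the root of a store $S_i(z')^\circ$. In the first case its subtree is too small to contain a name. In the second case, (1) shows that an $i$-rule matched there must have the name $\iota_{z'}$. But the body matches $\mathrm{body}_i(z')$, so it does not match the defect of that rule. This proves the second claim. ∎

### Tests

For a type $\theta$, put $\mathrm{stub}(\theta)=[\mu(\theta),\iota_\theta,\square,\square]$. Each nonempty legal list $(\theta_1,\dots,\theta_k)$ of $\theta$ gives an *allowed body*
$$G(V,\mathrm{stub}(\theta_1))\cdots G(V,\mathrm{stub}(\theta_k)).$$
The empty list, if legal, gives the allowed body $b$. Names have depth $h+1$, so allowed bodies are templates of depth at most $h+5$.

**Definition 3** The *tests* are the following term trees.

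- *Body checks* $C_1(\iota_\theta,\square,\delta)$, where $\delta\in\mathcal D$ and $L(\delta)$ is disjoint from the languages of all allowed bodies of $\theta$.
- *Side checks* $\mathrm{In}(\square[H,\square,\square]\square)$ and $\mathrm{In}(\square[\square,\square,H]\square)$, where $H\in\mathcal H_1\cup\mathcal H_2$.
- *Probes* $C_1(\iota_\theta,\square,\square)$, where $\theta$ is sensitive.

The side checks with $H\in\mathcal H_2$ form family 2, and all other tests form family 1. An *$i$-expression* is built with $\mathrm{Or}$ from leaves $\mathrm{Step}^m(\tau)$, where $\tau$ is a test of family $i$. Depth in an expression counts only the nesting of $\mathrm{Or}$.

The next lemma closes the self-reference. Each half of $V^*$ supplies the copies needed by the tests that inspect the other half.

**Lemma 4** *$L(V^*)\subseteq L(E)$ for $i\in\{1,2\}$ and every $i$-expression $E$ of depth at most $r$.*

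*Proof.* Say that a plan $z$ *covers* $P$ if $L(S_{3-i}(z))\subseteq L(P)$. This store has $\omega$ in name field $i$. By (1), the plan $\delta$ covers $C_i(\iota,\square,\delta)$ for every name $\iota$. Thus every $i$-rule is covered by a defect, and for $i=1$ so is every body check and every probe.

If $\delta$ covers an $i$-rule, then $\delta'$ covers the corresponding $H\in\mathcal H_i$: one group matches the rule's variable and the other three match $\square^{15}$. Hence $\delta''$ covers both side checks made from $H$.

A list covers $\mathrm{Step}(P)$ whenever one of its entries covers $P$. Therefore every $v_j$ covers $\mathrm{Step}^m(\tau)$ for all tests $\tau$ of family $i$. A list covers $\mathrm{Or}(P,Q)$ whenever one entry covers both $P$ and $Q$. By induction, $v_j$ covers all $i$-expressions of depth at most $j$.

Finally, $E$ has the form $\mathrm{In}(\square\cdots\square)$, so a match is unaffected by the mark, the names, or additional children at either end of the body. This gives the claim for $V^*$. ∎

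There are $2^{O(h)}$ tests, while $r=h^2$. We now fix $h$ so large that, in addition to the earlier requirements, the number of tests is at most $2^{r-2g}$. By Kraft's inequality, there are $i$-expressions $U_i$ of depth at most $r$ with the following properties.

- Each check of family $i$ occurs at every depth $r-e$ with $0\le e<2g$.
- Each probe occurs in $U_1$, and only at depth $r$.

Any leaves needed to complete the binary tree are filled with checks of the same family. Put
$$U=\mathrm{Or}(U_1,U_2),\qquad \ell=1+r+m.$$
None of $U$, $W$ and $\ell$ depends on the input $x$.

### The reduction

Let $x$ be an input with $N>\ell+|W|$. Let $P_N$ be $\mathrm{Step}^{N-\ell}(U)$ with the mark of its outermost cell changed from $\square$ to $a$. Define
$$s_N=[\mu(\theta_*),\iota_{\theta_*}^\circ,b,\square],\qquad
s_j=\begin{cases}[w_j,b,b,G(b,s_{j+1})]&(0\le j<N-\ell),\\ [w_j,b,b,G(W,s_{j+1})]&(N-\ell\le j<N).\end{cases}$$
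The query and the target are
$$s=a(s_0),\qquad t=\langle P_N\rangle .$$

The query has one variable, and every variable of $s$ and $t$ has one child port. Each child port is a leaf or the root of a cell, so $s,t\in z\mathcal{OTT}_\Lambda$. Both term trees have size $\Theta(N)$. Each of the first $N-\ell$ layers of $s_0$ has exactly the shape of a layer $\mathrm{Step}$. Hence
$$|s|-|t|=|s_{N-\ell}|-|U|, \tag{2}$$
which is independent of $x$.

**Lemma 5** *If there is a correct run for $x$, then $L(s)\not\subseteq L(t)$.*

*Proof.* Represent a node of type $\theta$ by the cell $[\mu(\theta),\iota_\theta^\circ,b,B]$. Here $B=b$ at a leaf of the run. Otherwise $B$ is the concatenation of the groups $G(W,F)$, where $F$ runs through the representations of the children. Substituting the body of the root for the variable of $s$ gives a tree $T\in L(s)$. Call the cells of the run, together with the $N$ cells above them, *main cells*.

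No main cell matches a check. For body checks this follows from (1), since a cell of the run has an allowed body and the first $N$ cells carry no name. For side checks it follows from Lemma 3, since every side in a main cell is $W$ or $b$. By (1), a main cell matches a probe only if it represents a sensitive node.

Suppose that a vertex $u$ of $T$ matches $P_N$. Then $u$ has four children and its subtree has more than $|W|$ vertices. So $u$ is a main cell, and its mark is $a$.

If a main cell matches $\mathrm{Step}(P)$ or $\mathrm{Or}(P,Q)$, a main cell directly below it matches one of the arguments. Following this down from $u$, we reach a main cell which matches a test. The test must be a probe, so this cell is sensitive and lies exactly $(N-\ell)+1+r+m=N$ cells below $u$. This contradicts correctness. Hence $T\notin L(t)$. ∎

**Lemma 6** *If $T\in L(s)\setminus L(t)$, there is a correct run for $x$ with at most $|T|$ nodes.*

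*Proof.* A *chain* is a sequence of cells $u_0,\dots,u_k$ of $T$, with $k\ge N$, together with types $\theta_N,\dots,\theta_k$, satisfying the following conditions.

- $u_0,\dots,u_N$ are the roots of $s_0,\dots,s_N$, and $\theta_N=\theta_*$.
- Each $u_{j+1}$ is the middle of a group in the body of $u_j$. If $j\ge N-\ell$, both sides of that group match $V^*$.
- For $j\ge N$, the cell $u_j$ matches $\mathrm{stub}(\theta_j)$. For $j>N$, the type $\theta_j$ occurs in a legal list of $\theta_{j-1}$.

The cells $u_0,\dots,u_N$ form a chain.

Take any chain, and suppose that $u_k$ matches a test occurring in $U_1$ or $U_2$ at depth $r-e$, where $0\le e<2g$. We extend this match upwards, one cell at a time. Each $\mathrm{Step}$ is matched because the next cell of the chain is a middle. Each $\mathrm{Or}$ falls on a cell $u_j$ with $j\ge k-\ell\ge N-\ell$, so by Lemma 4 its unused argument is matched by the appropriate side. Hence $u_{k-N+e}$ matches $\mathrm{Step}^{N-\ell}(U)$. Since $T\notin L(t)$,
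$$u_{k-N+e}\text{ is not marked }a. \tag{3}$$

If $u_k$ matched a check, (3) would hold for all $0\le e<2g$. This is impossible, since any $2g$ consecutive marks of a chain include an $a$. So $u_k$ matches no check.

By Lemma 2, the body of $u_k$ therefore matches an allowed body of $\theta_k$. Its sides match $V$ and no member of $\mathcal H_1\cup\mathcal H_2$, so by Lemma 3 they match $V^*$. Thus each middle, with its type from the corresponding legal list, extends the chain.

Starting from $u_N$, we repeat this extension on all branches. The process ends because $T$ is finite, and it produces a run whose nodes are distinct vertices of $T$. A sensitive node matches its probe, so (3) with $e=0$ shows that the run is correct. ∎

**Theorem 2** *For every finite $\Lambda$ with $|\Lambda|\ge2$, there is a constant $d_\Lambda$ such that the following hold for each fixed $d\ge d_\Lambda$. Consider the pairs $s,t\in z\mathcal{OTT}_\Lambda\cap\mathcal{OTT}^1_\Lambda$ in which $s$ has exactly one variable and $|s|=|t|+d$.*

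1. *Deciding $L(s)\subseteq L(t)$ for these pairs is EXPTIME-complete.*
2. *For infinitely many of these pairs, inclusion fails and every counterexample has size $2^{2^{\Omega(|t|)}}$.*

*Proof.* Apply the construction to the two machines of Lemma 1, and let $d_\Lambda$ be the larger of the two constants in (2). Replacing $s$ by $a(s)$ increases the excess by one and does not affect the proofs of Lemmas 5 and 6. So both constructions can be given any excess $d\ge d_\Lambda$.

The pair $(s,t)$ is computable from $x$ in polynomial time. By Lemmas 5 and 6, inclusion fails exactly when $x$ is accepted. The finitely many inputs with $N\le\ell+|W|$ are mapped to fixed instances. Since EXPTIME is closed under complement, the first machine gives hardness. Proposition 1 gives the upper bound.

For the second machine, Lemma 5 shows that a counterexample exists on the inputs given by Lemma 1. By Lemma 6, every counterexample is at least as large as an accepting computation. As $|t|=\Theta(|x|)$, the second claim follows. ∎

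By Proposition 1, the bound in (2) of the theorem is tight up to the constant in the top exponent. Note also that the target depends only on the length of $x$. For each sufficiently large input length, the restricted subset oracle of a single target thus decides an EXPTIME-hard language on all inputs of that length.

## 6 Conclusions

We have studied the cost of the restricted subset oracle for ordered term trees over a finite alphabet with $|\Lambda|\ge2$. The queries asked by the learner of [8] have excess $0$ and can be answered in polynomial time. A sufficiently large constant excess makes the problem EXPTIME-complete and can force doubly exponential counterexamples, even for queries with a single variable.

For queries in $\mathcal{OTT}^1_\Lambda$, the least excess at which EXPTIME-hardness occurs lies between $|\Lambda|-1$ and $d_\Lambda$. Our constant $d_\Lambda$ is very large, and we have not tried to reduce it. The exact threshold remains open, even for two labels.

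## References

[1] D. Angluin. Finding patterns common to a set of strings. *Journal of Computer and System Sciences*, 21:46–62, 1980.

[2] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[3] H. Björklund, W. Martens, and T. Schwentick. Validity of tree pattern queries with respect to schema information. *Proc. MFCS-2013, Springer-Verlag*, 2013.

[4] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *Journal of the ACM*, 28:114–133, 1981.

[5] H. Comon and F. Jacquemard. Ground reducibility is EXPTIME-complete. *Information and Computation*, 187:123–153, 2003.

[6] W. Czerwiński, W. Martens, P. Parys, and M. Przybyłko. The (almost) complete guide to tree pattern containment. *Proc. PODS-2015, ACM Press*, 2015.

[7] B. Durand, A. Romashchenko, and A. Shen. Fixed-point tile sets and their applications. *Journal of Computer and System Sciences*, 78:731–764, 2012.

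[8] S. Matsumoto, Y. Suzuki, T. Shoudai, T. Uchida, and T. Miyahara. Polynomial time learnabilities of tree patterns with internal structured variables from queries. *RIMS Kôkyûroku*, 1325:122–127, 2003.

[9] G. Miklau and D. Suciu. Containment and equivalence for a fragment of XPath. *Journal of the ACM*, 51:2–45, 2004.

[10] Y. Suzuki, R. Akanuma, T. Shoudai, T. Miyahara, and T. Uchida. Polynomial time inductive inference of ordered tree patterns with internal structured variables from positive data. *Proc. COLT-2002, Springer-Verlag, LNAI 2375*, pages 169–184, 2002.

[11] Y. Suzuki, T. Shoudai, T. Uchida, and T. Miyahara. Ordered term tree languages which are polynomial time inductively inferable from positive data. *Proc. ALT-2002, Springer-Verlag, LNAI 2533*, pages 188–202, 2002.
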